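\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\margin}{margin}
\DeclareMathOperator{\sign}{sign}

\title{Worst-Case Margins of Linear Classifiers and Two-Layer Networks under the Cross-Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the cross-entropy loss favors classifiers whose parameters have small norm, and Nar and Sastry (2019) pointed out that the decision boundary of such a classifier can pass much closer to the training points than necessary. In this work, we determine how much closer it can pass. For a linear classifier with a bias term and data of norm at most $R$, the worst ratio between the margin obtained and the optimal margin is exactly $2\sqrt{1+R^2}/(2+R^2)$. Less than $6\%$ of the margin is therefore lost on data in the unit ball. Two-layer ReLU networks behave very differently. On data in the unit ball of $\R^n$, $n\ge2$, that can be classified with margin $\gamma$, the worst-case input margin of the minimum-norm network is of order $\gamma^{(n+3)/2}$, with matching bounds up to constants depending on $n$. In the extremal example, the optimal network is unique and explicit: its hidden nodes almost cancel on the bulk of the data and add up at one training point. We also show that enforcing an input margin $\rho\le\gamma/2$ multiplies the squared norm by a worst-case factor of order $1+\rho\gamma^{-(n+2)/2}$. Hence the need for a small norm accounts for margins down to $\gamma^{(n+2)/2}$, and a further factor of $\sqrt\gamma$ can be lost by minimizing the norm exactly.
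\end{abstract}

\tableofcontents

\section{Introduction}

A classifier is robust at a training point if its decision boundary is far from that point. Training with the cross-entropy loss does not optimize this distance. Once the data are separated, it favors parameters that produce large outputs relative to their norm \citep{soudry,lyu}, and the two goals need not agree.

\citet{nar} gave two kinds of evidence for this disagreement. For linear classifiers, their Theorem 2 bounds the margin from above when the support vectors lie in an affine subspace, and they conclude that poor margins cannot be avoided on low-dimensional data. For two-layer networks, their Figure 1 shows poor margins on a data set in the plane. Their Theorem 3 gives a guarantee for such networks, but it is void unless the support vectors that activate each hidden node are linearly independent.

This leaves a quantitative question for both models. If the data can be classified with margin $\gamma$, how small can the margin selected by the cross-entropy loss be? We first fix the two notions of margin that are involved.

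\subsection{Margin in the Input Space and Margin in the Parameter Space}

A data set $\D$ is a finite set of pairs $(x,y)\in\R^n\times\{-1,1\}$ in which both labels occur. It is \emph{$\gamma$-separated} if its points lie in the unit ball and any two points with different labels are at least $2\gamma$ apart. Norms of vectors are Euclidean. The margin of a continuous function $f$ in the input space is
\[
\margin(f)=\min_{(x,y)\in\D}\ \inf\{\|x'-x\| : yf(x')\le0\}.
\]
The nearest-neighbor rule has margin at least $\gamma$ on every $\gamma$-separated data set.

A two-layer network with parameters $\theta=(w,V,b)$ computes $f_\theta(x)=w^\top(Vx+b)_+$. Define
\[
\cost(\theta)=\sum\nolimits_k |w_k|\,\|(V_k,b_k)\|,
\]
where $V_k$ is the $k$-th row of $V$. This is the infimum of $\frac12\|\theta\|^2$ over the rescalings of the hidden nodes that preserve $f_\theta$. It is also an upper bound for the Lipschitz constant of $f_\theta$. A \emph{minimum-norm network} is a solution of
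\begin{equation}\label{eq:main}
B(\D)=\min_\theta\ \cost(\theta)\quad\text{subject to}\quad yf_\theta(x)\ge1\quad\forall (x,y)\in\D,
\end{equation}
where the width is unrestricted. By Carath\'eodory's theorem, the minimum is attained at every width larger than $|\D|$. Solving \eqref{eq:main} is the same as maximizing the margin in the parameter space. Its solutions describe the limit of cross-entropy minimization with vanishing weight decay \citep{wei} and, under additional assumptions, the limit of gradient flow at infinite width \citep{chizat}.

\subsection{Our Contributions and Outline}

Section 2 finds the exact worst case for linear classifiers. It shows that the effect identified by \citet{nar} is small once the data are scaled into the unit ball.

Section 3 contains the main result: on $\gamma$-separated data, the worst-case margin of a minimum-norm network is of order $\gamma^{(n+3)/2}$. The guarantee follows from known approximation bounds. Our contribution is a data set that attains it in every dimension $n\ge2$.

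Section 4 determines how much additional norm is needed to restore a given margin. The answer involves a second exponent, $(n+2)/2$. Section 5 discusses the scope of the results and the related works, and Section 6 concludes. All proofs are in the appendices. Throughout, $c$, $C$ and $\gamma_0$ are positive constants that depend only on $n$ and may change from line to line.

\section{Worst-Case Margin of Linear Classifiers}

On linearly separable data, gradient descent with a small step size on the cross-entropy loss converges in direction to the solution of
\begin{equation}\label{eq:linear}
\min_{w,b}\ \|w\|^2+b^2\quad\text{subject to}\quad y(w^\top x+b)\ge1\quad\forall(x,y)\in\D
\end{equation}
\citep{soudry}. The support vector machine omits the term $b^2$. The following theorem measures the effect of this term.

\begin{theo}\label{th:linear}
Let $\D$ be linearly separable, with all points of norm at most $R$. Let $\gamma_{\rm CE}$ be the margin of the solution of \eqref{eq:linear}, and let $\gamma_{\rm OPT}$ be the largest margin of an affine function. Then
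\[
\frac{\gamma_{\rm CE}}{\gamma_{\rm OPT}}\ \ge\ \frac{2\sqrt{1+R^2}}{2+R^2}.
\]
For every $n\ge2$ and $R>0$, the right-hand side is the infimum of the ratio over data sets with two points.
\end{theo}
\begin{proof} See Appendix \ref{app:linear}. \end{proof}

For large $R$, the worst ratio is about $2/R$, so very poor margins do occur. For $R=1$, it is $2\sqrt2/3>0.94$. No strengthening of Theorem 2 of \citet{nar} can therefore show a loss of $6\%$ on data in the unit ball, whatever the dimension of the subspace containing the support vectors. The next section shows that this normalization does not protect a network with a hidden layer.

\section{Worst-Case Margin of Two-Layer Networks}

\subsection{Matching Bounds}

\begin{theo}\label{th:main}
Let $n\ge2$ and $0<\gamma\le\gamma_0$.
\begin{enumerate}
\item[(a)] On every $\gamma$-separated data set, every minimum-norm network has margin at least $c\gamma^{(n+3)/2}$.
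\item[(b)] There is a $\gamma$-separated data set with at most $C\gamma^{-n}$ points on which all minimum-norm networks compute the same function $f$, and
\[
\margin(f)\le C\gamma^{(n+3)/2}.
\]
For this data set, the minimum in \eqref{eq:main} is attained with $K\le C/\gamma$ hidden nodes.
\end{enumerate}
\end{theo}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Three features of the example in part (b) deserve mention.
\begin{enumerate}
\item It does not need high dimension. In the plane, the margin falls from $\gamma$ to order $\gamma^{5/2}$.
\item It does not come from a shortage of hidden nodes or from a bad choice among several optima. The optimal function is the same at every width from $K$ on.
\item The proof of Theorem 3 of \citet{nar} bounds the Lipschitz constant by the cost, which ignores all cancellation between nodes. In our example, the cost has the largest order possible for $\gamma$-separated data, and this step still loses at most a factor $\pi+o(1)$.
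\end{enumerate}

\subsection{How the Example Works}

Take $n=2$, and draw about $1/\gamma$ equally spaced lines through the origin. Place hidden nodes on these lines, with output weights of size about $1/\eta$ and alternating signs. The resulting function is positive and negative on alternate sectors, like a pinwheel. Consecutive nodes almost cancel, so its slope is only about $1/\eta$.

We put the training points along the rays where this function vanishes, at spacing about $\gamma$, and move each of them by $\eta$ toward the side indicated by its label. The labels are chosen to have little correlation with every half-plane. When $\eta$ is a large multiple of $\gamma^{3/2}$, the pinwheel is the cheapest way to fit them.

Now shift the lines by $\delta\approx\eta\gamma$ in alternating directions, and move the training points along with the zero set. Little changes far from the origin. Within distance $\delta$ of the origin, however, the alternation of the shifts undoes the alternation of the weights. The nodes add up, and the slope is $1/\delta$. A training point placed there has margin $\delta\approx\gamma^{5/2}$, although it is far from all the other points.

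The main work is to show that the shifted pinwheel is exactly optimal among networks of all widths. We do this by constructing a solution of the dual problem.

\subsection{Consequences for Training with the Cross-Entropy Loss}

Let $\ell(t)=\log(1+e^{-t})$ and $\mathcal L(\theta)=\sum_{(x,y)\in\D}\ell(yf_\theta(x))$.

\begin{corollary}\label{cor:training}
Fix a width $m\ge K$. Let $\D$ be the data set of Theorem \ref{th:main}(b), or any sufficiently small perturbation of it. The following networks classify $\D$ correctly and have margin at most $C\gamma^{(n+3)/2}$:
\begin{enumerate}
\item every global minimizer of $\mathcal L(\theta)+\mu\|\theta\|^2$, for all sufficiently small $\mu>0$;
\item every network on a gradient flow trajectory of $\mathcal L$ that starts in a certain nonempty open set.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix \ref{app:training}. \end{proof}

\section{The Cost of Restoring the Margin}

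A poor margin can have two explanations. Robust networks may be much more expensive than the optimum, or they may lose to it narrowly. To tell these apart, let $B_\rho(\D)$ be the infimum in \eqref{eq:main} under the additional constraint $\margin(f_\theta)\ge\rho$.

\begin{theo}\label{th:price}
Let $n\ge2$, $0<\gamma\le\gamma_0$ and $0<\rho\le\gamma/2$. Then
\[
c\Big(1+\frac{\rho}{\gamma^{(n+2)/2}}\Big)\ \le\ \sup_{\D}\ \frac{B_\rho(\D)}{B(\D)}\ \le\ 1+\frac{C\rho}{\gamma^{(n+2)/2}},
\]
where the supremum is over all $\gamma$-separated data sets.
\end{theo}
\begin{proof} See Appendix \ref{app:price}. \end{proof}

On every $\gamma$-separated data set, an increase of $1\%$ in the cost is enough for a margin of order $\gamma^{(n+2)/2}$. In the worst case, no constant factor is enough for a margin of larger order.

Theorem \ref{th:price} also explains why Theorem \ref{th:main}(b) calls for such a precise analysis. An argument that applies to every network within a fixed factor larger than one of the optimal cost cannot give an exponent above $(n+2)/2$.

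\section{Discussion}

\subsection{Scope of the Results}

Theorem \ref{th:main} concerns global solutions of \eqref{eq:main}. Gradient flow can converge in direction to other stationary points, to which part (a) need not apply. Corollary \ref{cor:training} gives no lower bound on the probability that a standard initialization leads to the poor margin.

The margin is a minimum over the training points. In our example, the order $\gamma^{(n+3)/2}$ is established at one point, and every other point is within $C\gamma^{(n+1)/2}$ of the decision boundary. We have not tracked the dependence of the constants on $n$, and we do not treat $n=1$ or the squared-error loss.

\subsection{Related Works}

\textbf{1. Implicit bias and lack of robustness:} \citet{vardi} and \citet{frei} proved that gradient flow leads two-layer networks to non-robust solutions on nearly orthogonal points and on clustered data, although robust networks exist. Their results cover all stationary points of the margin problem, which ours do not. Their gaps grow like the square root of the number of points or clusters, and they require the dimension to grow as well. \citet{melamed} and \citet{haldar} study perturbations that leave a low-dimensional data subspace. To our knowledge, the worst-case margin of the solutions of \eqref{eq:main} had not been determined in any dimension $n\ge2$.

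\medskip\noindent
\textbf{2. Small predictive features:} The idea that a classifier can rely on a feature that is predictive but small appears in \citet{tsipras}. \citet{shah} show that networks can prefer a simple feature to a complex one with a larger margin. The lower bound in Theorem \ref{th:price} is a quantitative form of this idea, and so is the displacement by $\eta$ in the pinwheel. The new ingredients are the alignment of the nodes at the center, the proof of exact optimality, and the upper bound in Theorem \ref{th:price}.

\medskip\noindent
\textbf{3. Approximation and discrepancy:} The convex view of \eqref{eq:main} and the role of the smoothness exponent $(n+3)/2$ are developed in \citet{bach}. Lemma \ref{lem:smooth} is the Sobolev embedding of \citet{mao}, for which we include a short proof. Our labels come from the discrepancy theorem of \citet{matousek95}; discrepancy was applied to sums of absolute values of linear functions in \citet{matousek96}. Proving the optimality of a sparse measure with a dual certificate is a standard method \citep{candes}. The matrix inequality used for Theorem \ref{th:linear} is a form of the Kantorovich inequality.

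\section{Conclusion}

We determined the worst-case input margin of the minimum-norm classifiers associated with the cross-entropy loss. On data in the unit ball, a linear classifier keeps more than $94\%$ of the optimal linear margin, while a two-layer network can turn a margin of $\gamma$ into one of order $\gamma^{(n+3)/2}$, and no smaller. The concern raised by \citet{nar} is thus removed by rescaling for linear classifiers, but it remains for networks with one hidden layer, even in the plane.

\appendix

\section{Proof of Theorem \ref{th:linear}}\label{app:linear}

Let $(w,b)$ solve \eqref{eq:linear}. Both labels occur and some constraint is active, so $w\ne0$ and $\gamma_{\rm CE}=1/\|w\|$. Grouping the KKT multipliers by label gives
\[
w=\mu_+x_+-\mu_-x_-,\qquad b=\mu_+-\mu_-,\qquad \mu_\pm\ge0.
\]
Here $x_\pm$ lies in the convex hull of the class $\pm1$, and $w^\top x_\pm+b=\pm1$ whenever $\mu_\pm>0$. We have $\gamma_{\rm OPT}\le\|x_+-x_-\|/2$. Put $\lambda=1+R^2$.

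Suppose first that both multipliers are positive, and write $x_\pm=p\pm d$. Then $w^\top d=1$, $b=-w^\top p$ and $w=bp+(\mu_++\mu_-)d$. Thus $d$ is a positive multiple of $Aw$, where $A=I+pp^\top$, and
\[
\frac{\gamma_{\rm CE}}{\gamma_{\rm OPT}}\ge\frac{w^\top d}{\|w\|\|d\|}=\frac{w^\top Aw}{\|w\|\|Aw\|}.
\]
The eigenvalues of $A$ lie in $[1,\lambda]$, so $(A-I)(\lambda I-A)\succeq0$. Hence
\begin{equation}\label{eq:kant}
(1+\lambda)\,w^\top Aw\ge\|Aw\|^2+\lambda\|w\|^2\ge2\sqrt\lambda\,\|w\|\|Aw\|,
\end{equation}
which gives the bound.

Suppose next that one multiplier vanishes, say $\mu_-$, and let $t=\|x_+\|>0$. Then $\mu_+(1+t^2)=1$ and $\gamma_{\rm CE}=(1+t^2)/t$. Also $\gamma_{\rm OPT}\le(R+t)/2\le\frac12\sqrt{\lambda(1+t^2)}$. The ratio is at least $2/\sqrt\lambda\ge2\sqrt\lambda/(1+\lambda)$.

For sharpness, take any $p$ with $0<\|p\|<R$, and now let $\lambda=1+\|p\|^2$. Since $n\ge2$, the eigenvalues of $A=I+pp^\top$ are $1$ and $\lambda$. Some $w\neq0$ therefore has $\|Aw\|=\sqrt\lambda\|w\|$, and it gives equality throughout \eqref{eq:kant}. Set
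\[
d=\frac{Aw}{w^\top Aw},\qquad b=-w^\top p,\qquad \mu_\pm=\frac{w^\top Aw\pm b}{2}.
\]
If $w$ is scaled to be large enough, then $\mu_\pm>0$ and $\|p\pm d\|\le R$. These values satisfy the KKT conditions for the two points $(p\pm d,\pm1)$, for which $\gamma_{\rm OPT}=\|d\|$. The ratio equals $2\sqrt\lambda/(1+\lambda)$. Let $\|p\|\to R$. \hfill$\blacksquare$

\section{Two Auxiliary Lemmas}

Write $\|g\|_{H^s}^2=\int(1+\|\xi\|^2)^s|\hat g(\xi)|^2d\xi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:interp}
\|g\|_{H^{(n+3)/2}}^2\le\|g\|_{H^0}\|g\|_{H^{n+3}}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Every smooth, compactly supported $g:\R^n\to\R$ is a uniform limit, on the ball of radius $2$, of networks of cost at most $C\|g\|_{H^{(n+3)/2}}$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
g(x)=c\int_{\|v\|=1}g_v(v^\top x)\,dv,\qquad g_v(t)=\int_\R\hat g(\tau v)|\tau|^{n-1}e^{\mathrm i\tau t}d\tau .
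\]
Each $g_v$ is real and smooth. For $|t|\le2$,
\[
g_v(t)=g_v(-2)+g_v'(-2)(t+2)_++\int_{-2}^2g_v''(b)(t-b)_+\,db .
\]
A constant is a node with zero input weights, so this is a mixture of nodes with total cost at most $C\|g_v\|_{H^2(\R)}$. By Plancherel's theorem,
\[
\int_{\|v\|=1}\|g_v\|_{H^2(\R)}^2dv=C\int(1+\|\xi\|^2)^2\|\xi\|^{n-1}|\hat g(\xi)|^2d\xi\le C\|g\|^2_{H^{(n+3)/2}}.
\]
Apply the Cauchy--Schwarz inequality in $v$, and replace the integrals over $v$ and $b$ by Riemann sums.
\end{proof}

Let $(\kappa_{-1},\kappa_0,\kappa_1)=(1,-2,1)$. These coefficients annihilate affine functions of the index, and
\begin{equation}\label{eq:hat}
\sum_{i=-1}^1\kappa_i(t+id)_+=(|d|-|t|)_+\qquad\forall t,d\in\R.
\end{equation}
For a given $h\in(0,1)$, let $H_b(t)=(h|t-b|-|t|)_+$. This is the value of \eqref{eq:hat} at $d=h(t-b)$.

\begin{lemma}\label{lem:signs}
For every set $P$ of $N$ points in $\R^{n'}$, $1\le n'\le n$, there are signs $\sigma:P\to\{-1,1\}$ such that
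\[
\Big|\sum_{x\in P}\sigma(x)H_b(v^\top x+b)\Big|\le Ch|b|\,N^{\frac12-\frac1{2n'}}\qquad\forall v\in\R^{n'},\ b\in\R.
\]
\end{lemma}

\begin{proof}
The theorem of \citet{matousek95} provides signs whose sum over every half-space is at most $CN^{1/2-1/(2n')}$ in absolute value. For $n'=1$, alternating signs suffice. Twice this bound holds for every slab. The function $H_b$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, with maximum $h|b|$. Its superlevel sets are therefore intervals, which correspond to slabs. Integrate over the level.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Proof of Part (a)}

Consider the function that equals $y$ on the open $\gamma$-neighborhood of class $y$ and vanishes elsewhere. Mollifying it at radius $\gamma/4$ gives a smooth function $\chi$, supported in the ball of radius $3$, with
\begin{equation}\label{eq:chi}
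\chi(x')=y\quad\text{whenever }(x,y)\in\D\text{ and }\|x'-x\|\le\gamma/2 .
\end{equation}
Its derivatives of order $k\le n+3$ are bounded by $C\gamma^{-k}$. By \eqref{eq:interp}, $\|\chi\|_{H^{(n+3)/2}}\le C\gamma^{-(n+3)/2}$. Lemma \ref{lem:smooth}, applied to $2\chi$, gives $B(\D)\le C\gamma^{-(n+3)/2}$. A minimum-norm network is $B(\D)$-Lipschitz, so its margin is at least $1/B(\D)$. \hfill$\blacksquare$

\subsection{The Network for Part (b)}

Let $K$ be a multiple of $4$, let $\Lambda\ge1$, and set
\[
\alpha=\frac{2\pi}K,\qquad h=\frac\alpha\Lambda,\qquad\eta=\Lambda h^{(n+1)/2},\qquad\delta=\eta\tan\frac\alpha2 .
\]
The constants $c$, $C$ and $C_1$ below do not depend on $\Lambda$. We fix $\Lambda$ large in terms of $n$, and then take $K$ large. The notation $o(\cdot)$ refers to $K\to\infty$ with $\Lambda$ fixed. Since $n\ge2$, we have $\eta=o(h)$ and $\delta=o(\alpha^2)$.

Write $x=(p,z)\in\R^2\times\R^{n-2}$ and $\tilde x=(p,z,1)$. For indices modulo $K$, define the planar unit vectors
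\begin{gather*}
e_j=(\cos j\alpha,\ \sin j\alpha),\qquad o_j=(-1)^{j+1}(-\sin j\alpha,\ \cos j\alpha),\\
t_k=\big(-\sin(k+\tfrac12)\alpha,\ \cos(k+\tfrac12)\alpha\big).
\end{gather*}
Each of them changes sign when its index increases by $K/2$. The product $t_k^\top e_j=\sin((j-k-\frac12)\alpha)$ is positive exactly for $j=k+1,\dots,k+K/2$, and its absolute value is always at least $\sin(\alpha/2)$. We will use the identities
\begin{align}
e_{k+1}-e_k&=2\sin(\alpha/2)\,t_k,\label{eq:id1}\\
o_{k+1}-o_k&=2\cos(\alpha/2)\,(-1)^kt_k,\label{eq:id2}\\
(-1)^{j-1}t_{j-1}-(-1)^jt_j&=2\cos(\alpha/2)\,o_j.\label{eq:id3}
\end{align}

For $0\le k<K/2$, let $S_k=((-1)^kt_k,0,\delta)\in\R^{n+1}$ and $S_{k+K/2}=-S_k$. The planar part of $S_k$ is $(-1)^kt_k$ for every $k$, and $\|S_k\|=\lambda:=\sqrt{1+\delta^2}$. Define
\begin{equation}\label{eq:f}
f(x)=\frac{\cos(\alpha/2)}\eta\sum_{k=0}^{K/2-1}(-1)^k\,|S_k^\top\tilde x| .
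\end{equation}
Since $|t|=t_++(-t)_+$, this is a network with $K$ nodes and cost
\[
B_0=K\lambda\cos(\alpha/2)/\eta\le\pi\lambda/\delta.
\]

If $\|p\|\le\delta$, every $S_k^\top\tilde x$ in \eqref{eq:f} is nonnegative. The biases cancel because $K/2$ is even, and \eqref{eq:id1} gives $\sum_{k=0}^{K/2-1}t_k=-e_0/\sin(\alpha/2)$. Hence
\begin{equation}\label{eq:center}
f(x)=-e_0^\top p/\delta\qquad\text{for }\|p\|\le\delta .
\end{equation}

Next, let $U_j=\{x:\sign(t_k^\top e_j)\,t_k^\top p>\delta\text{ for all }k\}$. On this open convex set, the sum in \eqref{eq:f} equals $\sum_{k=j-K/2}^{j-1}S_k^\top\tilde x$. Its planar part telescopes by \eqref{eq:id2}, so
\begin{equation}\label{eq:sector}
f(x)=o_j^\top p/\eta+\beta_j\quad\text{on }U_j,
\end{equation}
for a constant $\beta_j$ with $|\beta_j|\le\frac K2\sin\frac\alpha2<2$.

\subsection{The Data Set}

For $\zeta=(r,z)\in\R\times\R^{n-2}$ and $\tau\in[-1,1]$, let
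\[
x_j(\zeta,\tau)=\big(re_j+\eta(\tau-\beta_j)o_j,\ z\big).
\]
If $r\ge1/5$, the planar part $p$ of this point satisfies
\begin{equation}\label{eq:clear}
\sign(t_k^\top e_j)\,t_k^\top p\ge\tfrac15\sin(\alpha/2)-3\eta\ge\alpha/20\qquad\forall k.
\end{equation}
The point then lies in $U_j$, and \eqref{eq:sector} gives $f(x_j(\zeta,\tau))=\tau$.

Let $Z$ be the set of points of the grid $4h\mathbb Z^{n-1}$ within distance $1/4$ of $\zeta^\circ=(1/2,0)$. Let $Z_0$ consist of those within distance $1/8$, and let $Z_1=Z\setminus Z_0$. Both parts have between $ch^{1-n}$ and $Ch^{1-n}$ elements. Apply Lemma \ref{lem:signs} in $\R^n$ to the points $x_j(\zeta,0)$ with $j$ arbitrary and $\zeta\in Z_0$, and separately to those with $\zeta\in Z_1$. Each collection has at most $Ch^{-n}$ points. Denote the resulting signs by $\sigma_{j\zeta}$.

For each $j$ and each $\zeta\in Z$, the data set contains the \emph{triple}
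\[
x_j\big((1+ih)\zeta,\ y_{j\zeta i}\big)\quad\text{with label}\quad y_{j\zeta i}=\sigma_{j\zeta}\sign(\kappa_i),\qquad i=-1,0,1.
\]
Every triple contains both labels. The triples with a given $j$ form \emph{sheet} $j$. Finally, we add the point $x^*=(-\delta e_0,0)$ with label $+1$.

The data set has at most $Ch^{-n}$ points, all in the unit ball. Two points on the same sheet are at least $h/4$ apart. Points on different sheets are at least $\frac25\sin(\alpha/2)-6\eta\ge h/4$ apart, and $x^*$ is at least $1/6$ away from every sheet. So the data set is $(h/8)$-separated. We have $f(x)=y$ at every data point, and \eqref{eq:center} gives
\begin{equation}\label{eq:poor}
f(x^*)=1,\qquad f(0)=0,\qquad f(-x^*)=-1,\qquad\margin(f)\le\delta .
\end{equation}

\subsection{The Dual Certificate}

Let $q$ be the probability distribution on $Z$ that spreads mass $1-\alpha$ evenly over $Z_0$ and mass $\alpha$ evenly over $Z_1$. Give the data point with indices $(j,\zeta,i)$ the weight
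\[
\nu^0=\frac{\cos(\alpha/2)}{4\eta}\,q(\zeta)\,\sigma_{j\zeta}\,\kappa_i ,
\]
which has the sign of its label. Since $x_j(\cdot,0)$ is affine and $\sum_i|\kappa_i|=4$,
\[
\sum_{x\in\text{sheet }j}\nu^0(x)\,\tilde x=\big(\cos(\alpha/2)\,o_j,\ 0,\ 0\big).
\]
By \eqref{eq:id3}, this equals $(S_{j-1}-S_j)/2$, except that for $j=0$ and $j=K/2$ the last coordinates differ by $\pm\delta$.

We correct these two sheets as follows. Take two elements of $Z_0$ with $z=0$ that are at least $1/8$ apart. For each label $y$, pick a point with that label from each of the two triples. An affine combination of these two points, with bounded coefficients, equals $x_j(0,y)$. Moreover,
\[
\tfrac{1+\beta_j}2\,\tilde x_j(0,1)+\tfrac{1-\beta_j}2\,\tilde x_j(0,-1)=(0,0,1).
\]
So changing eight weights by at most $C\delta$ each produces weights $\nu$ with
\begin{equation}\label{eq:moment}
\sum_{x\in\text{sheet }j}\nu(x)\,\tilde x=\tfrac12(S_{j-1}-S_j)\qquad\forall j .
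\end{equation}
The weights that were changed had magnitude at least $ch^{n-1}/\eta$, and $\delta\eta/h^{n-1}\le\Lambda^2h^2\alpha=o(1)$. Hence every $\nu(x)$ is still nonzero and has the sign of its label. Define
\[
\varphi(u)=\sum\nolimits_x\nu(x)\,(u^\top\tilde x)_+ ,
\]
where the sum runs over all data points other than $x^*$.

\begin{lemma}\label{lem:cert}
For every $k$, $\varphi(\pm S_k/\lambda)=(-1)^k\lambda$. For every other unit vector $u\in\R^{n+1}$, $|\varphi(u)|<\lambda$.
\end{lemma}

\begin{proof}
Write $u=(a,v,b)\in\R^2\times\R^{n-2}\times\R$ and $s=\|(v,b)\|$.

\medskip\noindent\textbf{Step 1: nodes close to those of $f$.}
Suppose $\|u-(t_k,0,0)\|\le\alpha/100$ for some $k$. By \eqref{eq:clear}, $u^\top\tilde x$ is positive on sheets $k+1,\dots,k+K/2$ and negative on the others. Summing \eqref{eq:moment} gives $\varphi(u)=S_k^\top u$. So $|\varphi(u)|\le\lambda$, with equality only at $u=(-1)^kS_k/\lambda$, which does lie in this neighborhood. Using both $k$ and $k+K/2$ gives the first assertion.

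Every remaining unit vector satisfies
\begin{equation}\label{eq:away}
\max_k|t_k^\top a|\le1-\alpha^2/20000 .
\end{equation}
We will show that $|\varphi(u)|<1$ for these vectors.

\medskip\noindent\textbf{Step 2: a decomposition.}
For every $\zeta'$ and every label $y$,
\[
(u^\top\tilde x_j(\zeta',y))_+=(u^\top\tilde x_j(\zeta',0))_++y\eta\,a^\top o_j\int_0^1\mathbf 1\{u^\top\tilde x_j(\zeta',\tau y)>0\}\,d\tau .
\]
Multiply by the weights $\nu^0$ and sum. The correction $\nu-\nu^0$ contributes at most $C\delta$, so, uniformly in $u$,
\begin{equation}\label{eq:decomp}
\varphi(u)=\mathbb E[T]+E_0+E_1+o(\alpha^2).
\end{equation}
Here, for $\iota\in\{0,1\}$,
\[
E_\iota=\frac{\cos(\alpha/2)}{4\eta}\sum_{\zeta\in Z_\iota}q(\zeta)\sum_j\sigma_{j\zeta}\sum_i\kappa_i\big(u^\top\tilde x_j((1+ih)\zeta,0)\big)_+ .
\]
To define the random variable $T$, draw $(\zeta,i)$ with probability $q(\zeta)|\kappa_i|/4$, and independently draw $\tau$ uniformly from $(0,1]$. Call $j$ \emph{active} if $u^\top\tilde x_j((1+ih)\zeta,\tau y_{j\zeta i})>0$, and let
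\[
T=\cos(\alpha/2)\sum_{j\text{ active}}a^\top o_j .
\]

For a fixed outcome, the $K$ points just tested have the same $z$-coordinate. Their planar parts lie on consecutive edges of the regular $K$-gon circumscribed about the circle of radius $(1+ih)r$, because $\eta=o(\alpha)$. By convexity, the active indices form a cyclic interval. If it is empty or contains every index, then $T=0$. If it is $\{k+1,\dots,l\}$, then \eqref{eq:id3} gives
\begin{equation}\label{eq:T}
T=\tfrac12\big((-1)^kt_k^\top a-(-1)^lt_l^\top a\big).
\end{equation}
In all cases,
\begin{equation}\label{eq:Tbound}
|T|\le\max_k|t_k^\top a|\le\sqrt{1-s^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: the ends of the active interval.}
Suppose $s\le1/20$, and write $a=\|a\|(\cos\vartheta,\sin\vartheta)$. For $\zeta'=(r,z)$ within distance $0.3$ of $\zeta^\circ$, the function
\[
\psi\mapsto r\|a\|\cos(\psi-\vartheta)+v^\top z+b
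\]
is positive exactly on the arc between the two angles
\[
\psi^\pm(\zeta')=\vartheta\pm\Big(\frac\pi2+\arcsin\frac{v^\top z+b}{r\|a\|}\Big).
\]
The argument of the arcsine is at most $0.3$ in absolute value. So the absolute value of this function is at least $c$ times the angular distance from $\psi$ to $\{\psi^-,\psi^+\}$. Its value at $j\alpha$ differs from $u^\top\tilde x_j(\zeta',\tau')$ by at most $3\eta$ for all $|\tau'|\le1$.

Consequently, $j$ is active exactly when $j\alpha$ lies on the arc, unless $j\alpha$ is within $C\eta$ of one of its ends. The active interval is thus nonempty and proper, and its end indices satisfy $t_k^\top a\ge0\ge t_l^\top a$. By \eqref{eq:T}, for either sign $\epsilon\in\{-1,1\}$,
\[
\epsilon T\le\tfrac12\mathbf 1\{(-1)^k=\epsilon\}+\tfrac12\mathbf 1\{(-1)^l=\epsilon\}.
\]
Therefore, if one of the two end indices takes each parity with probability at least $P$, then
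\begin{equation}\label{eq:parity}
|\mathbb E[T]|\le1-P/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the terms $E_0$ and $E_1$.}
Fix $j$ and $\zeta=(r,z)\in Z$, and let $t=u^\top\tilde x_j(\zeta,0)$. By \eqref{eq:hat}, the innermost sum in $E_\iota$ equals $(|d|-|t|)_+$, where
\[
d=h(r\,a^\top e_j+v^\top z)=h(t-b)+h\eta\beta_j\,a^\top o_j,\qquad |d|\le3h/4 .
\]
This differs from $H_b(t)$ by at most $2h\eta$, and both vanish when $|t|\ge h$. Let $N_u$ be the maximum over $\zeta\in Z$ of the number of $j$ with $|t|<h$. Since $q$ is constant on $Z_\iota$, Lemma \ref{lem:signs} yields
\[
|E_\iota|\le Cq(Z_\iota)\Big(\frac{h^{n-1}}\eta\cdot h|b|\cdot h^{-(n-1)/2}+hN_u\Big)\le Cq(Z_\iota)\,\frac{s+\alpha N_u}\Lambda .
\]
We always have $N_u\le K$. If $s\le1/20$, then Step 3 shows that $|t|<h$ forces $j\alpha$ to be within $Ch$ of $\psi^-$ or $\psi^+$, so $N_u\le C$. Hence
\begin{equation}\label{eq:noise}
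|E_0|+|E_1|\le\frac C\Lambda\quad\text{for all }u,\qquad\quad |E_\iota|\le Cq(Z_\iota)\,\frac{s+\alpha}\Lambda\quad\text{if }s\le\frac1{20}.
\end{equation}

\medskip\noindent\textbf{Step 5: three cases.}
Let $C_1$ be a large constant, chosen in the first case.

\smallskip\noindent\emph{Case 1: $s\ge C_1\alpha$.}
We claim that $|\mathbb E[T]|\le1-c$. For $s>1/20$, this follows from \eqref{eq:Tbound}, so assume $s\le1/20$.

On the ball of radius $1/8$ around $\zeta^\circ$, some fixed partial derivative of $\psi^+$ has absolute value between $cs$ and $Cs$. Indeed, if $\|v\|\ge|b|$, use the coordinate of $z$ in which $v$ is largest in magnitude. Otherwise $|v^\top z+b|\ge7|b|/8$ on this ball, and the coordinate $r$ works.

At least $ch^{2-n}$ grid lines in this direction contain a run of points of $Z_0$ of length at least $1/8$. Along such a run, $\psi^+$ is monotone and sweeps an interval of length at least $cs$ in steps of at most $Chs$. If $C_1$ is large enough, it crosses at least $cs/\alpha$ complete intervals $[l\alpha,(l+1)\alpha]$ with $l$ even, and at least as large a bound holds for $l$ odd. Since $\alpha/h=\Lambda$ is large, the middle half of each such interval receives at least $c\alpha/(hs)$ points of the run. For these points and $i=0$, the active interval ends at $l$ for every $\tau$, by Step 3.

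Each parity of $l$ thus has probability at least
\[
ch^{2-n}\cdot\frac s\alpha\cdot\frac\alpha{hs}\cdot h^{n-1}=c ,
\]
and the claim follows from \eqref{eq:parity}. By \eqref{eq:decomp} and \eqref{eq:noise},
\[
|\varphi(u)|\le1-c+C/\Lambda+o(1).
\]

\smallskip\noindent\emph{Case 2: $s<C_1\alpha$ and $E_0\ne0$.}
Some second difference in $E_0$ is nonzero. So for some $j$, the affine function $L(\zeta')=u^\top\tilde x_j(\zeta',0)$ vanishes at a point $\zeta^\dagger$ within distance $1/8+h$ of $\zeta^\circ$. The equation $L(\zeta^\dagger)=0$ gives $|a^\top e_j|\le C\alpha$. Hence $|a^\top o_j|\ge0.9$, and the gradient $(a^\top e_j,v)$ of $L$ has norm at most $C\alpha$. It follows that $|L|\le\alpha/10$ on a ball $\mathcal B$ of radius $c\le1/16$ around $\zeta^\dagger$.

For $\zeta'=(r,z)\in\mathcal B$ and $|\tau'|\le1$, we have $r\ge1/4$ and
\[
u^\top\tilde x_{j\pm1}(\zeta',\tau')=L(\zeta')\pm(-1)^{j+1}r\alpha\,a^\top o_j+o(\alpha).
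\]
The middle term determines the sign. So for all outcomes with $(1+ih)\zeta\in\mathcal B$, one fixed neighbor of $j$ is active and the other is not. For these outcomes, the parity of the corresponding end index records whether $j$ is active.

Now $u^\top\tilde x_j(\zeta',\tau y)=L(\zeta')+\tau y\eta\,a^\top o_j$. The set where $L\ge0$ contains a half of $\mathcal B$, and hence the parameters of at least $ch^{1-n}$ complete triples. Each triple has a member with label $\sign(a^\top o_j)$, and for this member $j$ is active for every $\tau$. The opposite half of $\mathcal B$ and the opposite label give at least $ch^{1-n}$ members for which $j$ is inactive.

Since $q\ge c\alpha h^{n-1}$ on all of $Z$, each parity has probability at least $c\alpha$. By \eqref{eq:decomp}, \eqref{eq:parity} and \eqref{eq:noise},
\[
|\varphi(u)|\le1-c\alpha+C\alpha/\Lambda+o(\alpha^2).
\]

\smallskip\noindent\emph{Case 3: $s<C_1\alpha$ and $E_0=0$.}
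Since $q(Z_1)=\alpha$, \eqref{eq:noise} gives $|E_1|\le C\alpha^2/\Lambda$. By \eqref{eq:away}, \eqref{eq:decomp} and \eqref{eq:Tbound},
\[
|\varphi(u)|\le1-c\alpha^2+C\alpha^2/\Lambda+o(\alpha^2).
\]

In all three cases, $|\varphi(u)|<1$ once $\Lambda$ is large in terms of $n$ and $K$ is large in terms of $n$ and $\Lambda$.
\end{proof}

\subsection{Proof of Part (b)}

Let $g(x)=\sum_kw_k(u_k^\top\tilde x)_+$ be any network that is feasible for \eqref{eq:main}. We may normalize it so that $\|u_k\|=1$ and $w_k\ne0$, in which case its cost is $\sum_k|w_k|$. Since $\nu$ has the signs of the labels, Lemma \ref{lem:cert} gives
\begin{equation}\label{eq:duality}
\sum\nolimits_x|\nu(x)|\ \le\ \sum\nolimits_x\nu(x)g(x)=\sum\nolimits_kw_k\varphi(u_k)\ \le\ \lambda\sum\nolimits_k|w_k| .
\end{equation}
For the network \eqref{eq:f}, both inequalities are equalities. It is therefore a minimum-norm network, and $B(\D)=B_0$.

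Any other minimum-norm network $g$ must also give equality throughout \eqref{eq:duality}. So $g=f$ at all points of the sheets, and every node of $g$ has one of the directions $\pm S_k/\lambda$. Thus
\[
g(x)-f(x)=\sum_{k=0}^{K/2-1}\omega_k|S_k^\top\tilde x|+(\text{an affine function})
\]
for some coefficients $\omega_k$. This difference is affine on each $U_j$.

The positive points of sheet $j$ are $Ch$-dense in an $(n-1)$-dimensional ball of radius $1/4$ in the hyperplane $\{x_j(\zeta,1):\zeta\in\R^{n-1}\}$, and the negative points lie off this hyperplane. So the sheet affinely spans $\R^n$, and $g-f$ vanishes on $U_j$. For $0\le k<K/2$, only the $k$-th absolute value changes branch between $U_k$ and $U_{k+1}$. Comparing gradients gives $\omega_k=0$. The affine part then vanishes too, and $g=f$ everywhere.

Finally, $\Lambda$ depends only on $n$. Given a small $\gamma$, take the largest multiple $K$ of $4$ for which $h\ge8\gamma$. Then $h\le16\gamma$, the data set is $\gamma$-separated, and $K\le C/\gamma$. By \eqref{eq:poor},
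\[
\margin(f)\le\delta\le\eta\alpha=\Lambda^2h^{(n+3)/2}\le\Lambda^2(16\gamma)^{(n+3)/2}.
\]
\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:training}}\label{app:training}

For networks of width $m$, let $\Gamma(\theta)=\min_{(x,y)\in\D}yf_\theta(x)/\|\theta\|^2$, and let $\Gamma^*$ be its maximum. We use two published facts, which hold whenever $\Gamma^*>0$.
\begin{itemize}
\item If $\theta_\mu$ is a global minimizer of $\mathcal L(\theta)+\mu\|\theta\|^2$, then $\Gamma(\theta_\mu)\to\Gamma^*$ as $\mu\to0$ \citep[Theorem 4.1]{wei}.
\item Along gradient flow, defined with the Clarke subdifferential and started where $\mathcal L<\log2$, the quantity $\tilde\Gamma(\theta)=\ell^{-1}(\mathcal L(\theta))/\|\theta\|^2$ is nondecreasing \citep[Theorem 4.1 and Appendix A]{lyu}.
\end{itemize}

Consider first the unperturbed data set. Since $m\ge K$, Theorem \ref{th:main}(b) shows that every maximizer of $\Gamma$ computes a positive multiple of $f$. By \eqref{eq:poor}, it is negative at $-x^*$. The function $\Gamma$ is continuous and invariant under positive scaling. By compactness of the unit sphere, there is $\varepsilon\in(0,\Gamma^*)$ such that $\Gamma(\theta)>\Gamma^*-\varepsilon$ implies $f_\theta(-x^*)<0$.

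Now move the data points by at most $\delta$, and so little that $\Gamma$ changes by less than $\varepsilon/3$ uniformly. A parameter vector within $\varepsilon/3$ of the new maximum classifies the new data correctly and is within $\varepsilon$ of the old maximum. It is negative at $-x^*$, so its margin is at most $3\delta$.

From here on, let $\Gamma$ and $\Gamma^*$ refer to the data set in the statement. The first fact proves the first claim. For the second, note that $\tilde\Gamma\le\Gamma$, and that $\tilde\Gamma(t\theta^*)\to\Gamma^*$ as $t\to\infty$ for any maximizer $\theta^*$. The set where $\mathcal L<\log2$ and $\tilde\Gamma>\Gamma^*-\varepsilon/3$ is therefore open and nonempty. By the second fact, trajectories that start in it satisfy $\Gamma>\Gamma^*-\varepsilon/3$ at all times. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:price}}\label{app:price}

Tile $\R^n$ with closed cubes of side $\gamma$. For such a cube $Q$, let $tQ$ be the concentric cube of side $t\gamma$. Given a network $f$, call $Q$ \emph{critical} if it contains a zero of $f$ of norm at most $2$. Let $G_Q$ be the Lipschitz constant of $f$ on $2Q$.

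\begin{lemma}\label{lem:zeros}
If $f$ has cost $B$, then $\sum_{Q\text{ critical}}G_Q\le CB\gamma^{1-n}$.
\end{lemma}

\begin{proof}
Let $Q^*=(4n+3)Q$. Let $M_Q$ be the sum of $|w_k|\|V_k\|$ over the nodes with $V_k\neq0$ whose hyperplane meets $Q^*$. A hyperplane meets $Q^*$ for at most $C\gamma^{1-n}$ critical cubes, so $\sum_QM_Q\le CB\gamma^{1-n}$. This accounts for the cubes with $G_Q\le2\sqrt n\,M_Q$.

Consider a critical cube with $G_Q>2\sqrt n\,M_Q$. On some affine piece of $f$ in $2Q$, a partial derivative has absolute value at least $G_Q/\sqrt n$. Assign this coordinate direction to $Q$. Any two gradients of $f$ in $Q^*$ differ by at most $M_Q$. So $f$ is strictly monotone in the assigned direction throughout $Q^*$, with slope at least $G_Q/(2\sqrt n)$ in absolute value. Also $|f|\le\sqrt n\,\gamma G_Q$ on $Q$. Hence every line through $Q$ in this direction contains a zero of $f$ within distance $2n\gamma$ of $Q$. This zero lies in the interior of $Q^*$ and is isolated on the line.

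On any line, the derivative of $f$ is bounded by $B$ and has total variation at most $B$. Between two consecutive isolated zeros, the derivative integrates to zero and takes both signs. Its variation there is thus at least the absolute value of the right derivative at the first zero. Summing, the absolute values of the right derivatives at all isolated zeros add up to at most $2B$.

Each point belongs to at most $C$ of the cubes $Q^*$. Therefore, on a line in a coordinate direction, the sum of $G_Q$ over the cubes that it meets and that are assigned this direction is at most $CB$. Now integrate over all lines in this direction that meet a critical cube. They form a set of $(n-1)$-dimensional measure at most $C$, and each cube is met by lines of measure $\gamma^{n-1}$. Summing over the $n$ directions proves the lemma.
\end{proof}

\noindent\textbf{Upper bound.}
Let $f$ be a minimum-norm network for $\D$, and let $B=B(\D)$. For each critical cube, take a smooth function $\phi_Q\ge0$ that equals $1$ on $2Q$, is supported in $3Q$, and has derivatives of order $k\le n+3$ bounded by $C\gamma^{-k}$. With $\chi$ from \eqref{eq:chi}, define
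\[
g=\rho\,\chi\sum_{Q\text{ critical}}G_Q\,\phi_Q .
\]

Let $(x,y)\in\D$ and $\|x'-x\|\le\rho$. Then $yg(x')\ge0$. If $yf(x')\le0$, the segment from $x$ to $x'$ contains a zero of $f$. This zero lies in a critical cube $Q$, and the whole segment lies in $2Q$. So $yf(x')\ge1-\rho G_Q$ and $yg(x')\ge\rho G_Q$. In either case $y(f+g)(x')>0$, and we also have $y(f+g)(x)\ge1$.

The cubes $3Q$ have bounded overlap, so $\|g\|_{H^k}\le C\rho\,\gamma^{n/2-k}(\sum_QG_Q^2)^{1/2}$ for $k=0$ and $k=n+3$. Since $G_Q\le B$, Lemma \ref{lem:zeros} gives $\sum_QG_Q^2\le CB^2\gamma^{1-n}$. By \eqref{eq:interp},
\[
\|g\|_{H^{(n+3)/2}}\le C\rho\,\gamma^{-3/2}\cdot B\gamma^{(1-n)/2}=C\rho\,\gamma^{-(n+2)/2}B .
\]
Use Lemma \ref{lem:smooth} to approximate $g$ within $\varepsilon$ by a network $g_\varepsilon$. The closed $\rho$-balls around the data points are compact, so for small $\varepsilon$ the network $(f+g_\varepsilon)/(1-\varepsilon)$ is feasible and has margin at least $\rho$. Letting $\varepsilon\to0$ gives
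\[
B_\rho(\D)\le\big(1+C\rho\gamma^{-(n+2)/2}\big)B.
\]

\noindent\textbf{Lower bound.}
Let $h=8\gamma$, and let $Z\subset\R^{n-1}$ be the grid of Appendix \ref{app:main}. Take signs $\sigma_\zeta$ from Lemma \ref{lem:signs}, applied to $Z$ in dimension $n-1$. Let $\D$ consist of the points
\[
\big((1+ih)\zeta,\ y\rho/2\big)\quad\text{with label}\quad y=\sigma_\zeta\sign(\kappa_i),\qquad\zeta\in Z,\quad i\in\{-1,0,1\}.
\]
This data set is $\gamma$-separated. The last coordinate multiplied by $2/\rho$ is feasible and is computed by two nodes, so $B(\D)\le4/\rho$.

Let $f_\theta$ be feasible with margin at least $\rho$. Consider the hyperplane on which the last coordinate equals $\rho/2$. The positive points lie on it, and $f_\theta\ge1$ at these points. The projections of the negative points onto it are at distance $\rho$ from those points, so $f_\theta\le0$ at the projections by continuity. Therefore
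\[
\sum_{\zeta\in Z}\sigma_\zeta\sum_i\kappa_i\,f_\theta\big((1+ih)\zeta,\ \rho/2\big)\ge2|Z|\ge ch^{1-n}.
\]
On this hyperplane, a node of unit norm has the form $(v^\top\zeta+b)_+$ with $|b|\le2$. By \eqref{eq:hat}, its inner sum equals $H_b(v^\top\zeta+b)$. Lemma \ref{lem:signs} then bounds the left-hand side by $Ch\cdot h^{-(n-2)/2}\cost(\theta)$. It follows that $\cost(\theta)\ge c\gamma^{-(n+2)/2}$, and so
\[
B_\rho(\D)/B(\D)\ge c\rho\gamma^{-(n+2)/2}.
\]
The ratio is also at least $1$, which completes the proof. \hfill$\blacksquare$

\end{document}
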